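# A Speed Limit for Cascades in the Slowly Swept Continuous Threshold Model on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous threshold model (CTM) of Zhong and Leonard, a cascade is a jump in activity that occurs while social sensitivity slowly increases. On their three-cluster networks, the bifurcation behind the cascade requires a sufficient disparity in thresholds. We ask how far a better network can lower this requirement. We use the tanh sigmoid and let the sensitivity increase quasi-statically through a bounded range, with the state following stable equilibria between jumps. We prove that on every undirected network the total strength of the cascades, measured by their integrated squared speed per edge, is at most $C\bar\epsilon^{16/51}$. Here $\bar\epsilon$ is the degree-weighted mean distance of the thresholds from $1/2$, and $C$ depends only on the range of the sensitivity. Conversely, for every small $\epsilon$ we construct a network with thresholds $1/2$ and $1/2\pm\epsilon$ whose first bifurcation is subcritical and gives a cascade of strength at least $c\,\epsilon^{17/51}$. The exact exponent remains open.

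## I. Introduction

A cascade is the abrupt spread of a behavior through a group of interacting agents. In the linear threshold model (LTM), each agent adopts the behavior once a large enough share of its neighbors has done so [1], [2]. Zhong and Leonard [3] introduced the continuous threshold model (CTM), in which a cascade appears as a jump at a bifurcation when a social sensitivity parameter $u$ slowly increases.

Gray et al. [4] observed that opposing biases can make the pitchfork of nonlinear consensus dynamics subcritical. Aharony [5] had found the same transition in the mean-field random-field Ising model. Zhong and Leonard derived conditions for it on a chain of three clusters with thresholds $1/2-\epsilon$, $1/2$ and $1/2+\epsilon$. With 100 agents they need at least 27 in each end cluster, and in their example with 11 agents the critical value of $\epsilon$ is $0.11$. Bizyaeva et al. [6] related the triggering of cascades by distributed inputs to eigenvector centrality. Belaustegui et al. [7] gave a continuous model that recovers LTM cascades exactly. Boudourides [8] and Avram [9] studied hysteresis and multistability in related threshold networks. To our knowledge, no earlier result limits what a given disparity can achieve on all networks at once.

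Such a limit does not follow from perturbation theory. When the disparity is fixed and the network varies, the spectral gap can be arbitrarily small, and a tiny bias can send large parts of the network into opposite states.

We prove two results for the tanh sigmoid and a quasi-static increase of $u$ along stable equilibria, up to a fixed bound $u_0$. Theorem 1 shows that on any undirected network, with any thresholds in $[0,1]$, cascades of total strength $\Sigma$ require a mean disparity of at least $c\Sigma^{51/16}$. The constant does not depend on the size, degrees or spectral gap of the network. Theorem 2 shows that, for $u_0\ge3$ and small $\Sigma$, a disparity of $C\Sigma^3$ is enough. It also shows that an arbitrarily small disparity can make the average state jump by a fixed amount. So the critical disparity of [3] can be removed, but only by making the cascade slow on the time scale set by the average degree.

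The proofs draw on several classical ideas. The energy is Hopfield's [10], and tracking an energy through its derivative in a parameter is familiar from Struwe's work [11]. Testing stability with a function of the solution goes back to Crandall and Rabinowitz [12]. The truncation estimate follows Brezis and Strauss [13]. The example resembles the barbell graphs on which random walks relax slowly [14], and its central pair of clusters uses the mechanism of [3], [5].

Section II defines sweeps and the strength of a cascade. Section III develops the energy estimates. In Section IV we prove the bound for all undirected networks, and in Section V we construct the example.

## II. Continuous Threshold Model under a Slow Sweep

Consider $N$ agents on a simple undirected graph with adjacency matrix $A=(a_{ij})$ and degrees $d_i\ge1$. Agent $i$ has state $x_i\in\mathbb R$ and threshold $\mu_i\in[0,1]$. With the sigmoid and social effort used in the analysis of [3], the CTM is

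$$\dot x_i=-d_ix_i+u\sum_j a_{ij}\tanh x_j+d_ih_i,\qquad h_i=1-2\mu_i. \tag{1}$$

A constant external cue can be absorbed into $\mu_i$, provided the result lies in $[0,1]$.

Let $\bar x=\sum_i x_i/N$ and $\bar d=\sum_i d_i/N$. Write $\langle\alpha\rangle=\sum_i d_i\alpha_i/(N\bar d)$ for the degree-weighted mean of a vector. Products and functions of vectors are taken entrywise. The *mean disparity* is

$$\bar\epsilon=\langle|\mu-1/2|\rangle=\tfrac12\langle|h|\rangle,$$

and we assume $\bar\epsilon>0$.

Call an equilibrium *weakly stable* if its Jacobian has no eigenvalue with positive real part. Fix $u_0>1$. A *sweep* consists of values $0=u^{(0)}<\dots<u^{(J)}\le u_0$ and the following data for $j=1,\dots,J$:

- A $C^1$ branch of weakly stable equilibria on $(u^{(j-1)},u^{(j)})$, with limits at both ends.
- A finite, possibly empty, chain of heteroclinic trajectories of (1) at $u=u^{(j)}$. The chain starts where branch $j$ ends and, if $j<J$, finishes where branch $j+1$ starts.

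The heteroclinic trajectories are the *cascades*. The definition covers the contained responses and cascades of [3], their unfoldings, and any later jumps. Zanini [15] showed that, under nondegeneracy assumptions, slowly driven gradient flows converge to evolutions of this form. We do not treat a decreasing $u$, which the feedback law of [3] can produce, or a delayed departure from an unstable branch [16].

The *strength* of the cascades in a sweep and the *disagreement* of a state are

$$\Sigma=\frac1{N\bar d}\sum_{\text{cascades}}\int_{-\infty}^{\infty}\sum_i\dot x_i^2\,dt,\qquad 
\Delta(x)=\frac1{N\bar d}\sum_{i,j}a_{ij}(x_i-x_j)^2 .$$

Multiplying all $a_{ij}$ by a constant only rescales time in (1). This leaves $\Sigma$ unchanged, and it is why we measure durations in units of $1/\bar d$.

In Sections III and IV, $C$ denotes positive constants that depend only on $u_0$.

## III. Energy of Undirected Networks

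Put $m=\tanh x$. By variation of constants, every solution of (1) that is bounded on $\mathbb R$ satisfies $|x_i|\le u_0+1$. So $|m_i|\le\tanh(u_0+1)<1$ throughout a sweep. Define

$$Q(\alpha,\beta)=\frac1{2N\bar d}\sum_{i,j}a_{ij}(\alpha_i-\alpha_j)(\beta_i-\beta_j).$$

Note that $Q(\alpha,\beta)\ge0$ whenever $\alpha$ and $\beta$ are nondecreasing functions of the same vector.

Let $w=w(u)$ be the largest root of $\operatorname{artanh}w=uw$. It is positive exactly when $u>1$. Set

$$H(m)=\int_0^m\operatorname{artanh}t\,dt,\qquad W_u(m)=H(m)-H(w)-\frac u2(m^2-w^2),$$

and let $f(m)=-W_u'(m)=um-\operatorname{artanh}m$. The function $W_u$ is even and nonnegative, and it vanishes at $\pm w$. The *energy* is

$$E(m,u)=\frac12Q(m,m)+\frac1u\big(\langle W_u(m)-hm\rangle-E_1\big),$$

where

$$E_1=\min_{\alpha\in[-1,1]^N}\Big(\frac12Q(\alpha,\alpha)+\langle W_1(\alpha)-h\alpha\rangle\Big)\in[-1,0].$$

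The definition and a direct differentiation along (1) at fixed $u$ give

$$E\ge\frac12Q(m,m)-2\bar\epsilon\quad(u\ge1),\qquad 
\frac{dE}{dt}=-\frac1{uN\bar d}\sum_i(1-m_i^2)\dot x_i^2. \tag{2}$$

Equilibria are the critical points of $E$, so they satisfy

$$uQ(m,\alpha)=\langle\alpha\,(f(m)+h)\rangle\quad\text{for all }\alpha. \tag{3}$$

The Jacobian of (1) is the symmetric matrix $uA-\operatorname{diag}(d_i/(1-m_i^2))$ times the positive matrix $\operatorname{diag}(1-m_i^2)$. Its eigenvalues are therefore real, and weak stability is equivalent to

$$uQ(\zeta,\zeta)+\langle W_u''(m)\zeta^2\rangle\ge0\quad\text{for all }\zeta. \tag{4}$$

For $0<u\le1$ the energy is strictly convex. The equilibrium is then unique, so there is no cascade, and at $u=1$ its energy is zero.

Now let $u>1$ and $r=u-1$. Write $\operatorname{artanh}m=mT(m^2)$, with $T(s)=\sum_{j\ge0}s^j/(2j+1)$. Then $u=T(w^2)$, and $1/3\le T'\le1/3+Cw^2$ on $[0,w^2]$. For $|z|\le1$, the mean value theorem gives

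$$\frac{w^2}3\le r\le\frac{w^2}3+Cw^4,\qquad f(wz)=t\,w^3z(1-z^2)\ \text{ with }\ \frac13\le t\le\frac13+Cw^2. \tag{5}$$

Integrating $f$, and using $W_u''(m)=m^2/(1-m^2)-r$, we get

$$W_u(wz)\ge\frac{w^4}{12}(1-z^2)^2,\qquad W_u''(wz)\le\frac{w^2}3(3z^2-1)+Cw^4. \tag{6}$$

Strongly biased agents may have $|m_i|$ much larger than $w$. We separate their contribution by truncation. Let $\hat m$ be $m$ clipped entrywise to $[-w,w]$, and put

$$e=m-\hat m,\qquad z=\hat m/w,\qquad X=\langle1-z^2\rangle,\qquad Y=\langle z^2(1-z^2)\rangle .$$

**Lemma 1.** *At any equilibrium with $1<u\le u_0$,*

$$|uQ(m,\alpha)-\langle\alpha f(\hat m)\rangle|\le4\bar\epsilon\max_i|\alpha_i|\quad\text{for all }\alpha, \tag{7}$$

$$uE(m,u)\ge\frac{w^4}{12}(X+Y)-4\bar\epsilon w. \tag{8}$$

*Proof.* Take $\alpha=\operatorname{sgn}e$ in (3). This is a nondecreasing function of $m$, so the left side is nonnegative. Where $e_i\ne0$, we have $f(\hat m_i)=0$ and $f(m_i)\operatorname{sgn}e_i=-|f(m_i)|$. Hence $\langle|f(m)-f(\hat m)|\rangle\le2\bar\epsilon$. Together with (3), this proves (7).

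Both $\hat m$ and $e$ are nondecreasing functions of $m$, so

$$Q(m,m)=Q(m,\hat m)+Q(\hat m,e)+Q(e,e)\ge Q(m,\hat m)+Q(e,e).$$

The function $k(t)=t^2/(1-t^2)$ is superadditive on $[0,1)$, and $r\le k(w)$. For $0\le t<1-w$, it follows that

$$W_u''(w+t)=k(w+t)-r\ge k(t)=W_1''(t).$$

Integrating twice gives $W_u(w+t)\ge W_1(t)$, and hence $W_u(m)\ge W_u(\hat m)+W_1(e)$. Therefore

$$uE\ge\frac u2Q(m,\hat m)+\langle W_u(\hat m)-h\hat m\rangle+\Big[\frac12Q(e,e)+\langle W_1(e)-he\rangle-E_1\Big].$$

The bracket is nonnegative. By (7), the remaining terms sum to at least $\langle\frac12\hat mf(\hat m)+W_u(\hat m)\rangle-4\bar\epsilon w$. By (5) and (6), this mean is at least $\frac{w^4}{12}\langle1-z^4\rangle=\frac{w^4}{12}(X+Y)$. ∎

## IV. Conditions for a Fast Cascade

By (2), cascades spend energy that was supplied while $u$ increased. Along an arbitrary branch the energy can grow like $r^2$, as it does at the unstable equilibrium $x=0$ when $h=0$. We show that stability lowers the growth exponent to $26/17$.

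**Lemma 2.** *At a weakly stable equilibrium with $1<u\le u_0$,*

$$X\le\frac{13}4Y+Cw^2X+\frac{C\bar\epsilon}{w^3}.$$

*Proof.* Let

$$\varphi(t)=(1-t^2)\Big(1+\frac{t^2}2\Big),\qquad \Phi(t)=\int_0^t(\varphi')^2=\frac{t^3}3+\frac{4t^5}5+\frac{4t^7}7 .$$

By the Cauchy–Schwarz inequality, and because clipping is nondecreasing and 1-Lipschitz,

$$(\varphi(z_i)-\varphi(z_j))^2\le(z_i-z_j)(\Phi(z_i)-\Phi(z_j))\le\frac{m_i-m_j}{w}\,(\Phi(z_i)-\Phi(z_j)).$$

Take $\zeta=\varphi(z)$ in (4). This vector vanishes wherever $m_i\ne wz_i$. Using (7), and then (5) and (6), we obtain

$$
\begin{aligned}
0&\le\frac uwQ(m,\Phi(z))+\langle W_u''(wz)\varphi(z)^2\rangle\\
&\le\frac{w^2}3\big\langle z\Phi(z)(1-z^2)+(3z^2-1)\varphi(z)^2\big\rangle+Cw^4X+\frac{C\bar\epsilon}w .
\end{aligned}
$$

The expression inside the last mean is $(1-z^2)R(z^2)$, where

$$R(s)=-1+3s+\frac{13}{12}s^2-\frac65s^3-\frac5{28}s^4 .$$

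For $s\ge0$,

$$\frac{13}4s-1-R(s)=s\Big(\frac14-\frac{13}{12}s+\frac65s^2\Big)+\frac5{28}s^4\ge0,$$

since the quadratic has discriminant $169/144-6/5<0$. So that mean is at most $\frac{13}4Y-X$. Dividing by $w^2/3$ completes the proof. ∎

**Proposition 1.** *Let $\gamma=26/17$. There are constants $C_1,C_2>0$, depending only on $u_0$, such that every weakly stable equilibrium with $1<u\le u_0$ satisfies*

$$\partial_uE\le\frac32r+2\bar\epsilon,\qquad 
\partial_uE\le\Big(\frac\gamma r+C_1\Big)E+\frac{C_2\bar\epsilon}{\sqrt r}. \tag{9}$$

*Proof.* The terms containing $dw/du$ cancel because $H'(w)=uw$. Thus

$$\partial_uE=u^{-2}\big(\langle H(w)-H(m)+hm\rangle+E_1\big). \tag{10}$$

Since $W_u(\hat m)\ge0$, we have $H(w)-H(m)\le H(w)-H(\hat m)\le\frac u2w^2(1-z^2)$. Hence

$$\partial_uE\le\frac{w^2X}{2u}+2\bar\epsilon. \tag{11}$$

The first inequality in (9) follows from $X\le1$ and $w^2\le3r$.

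For the second, add $\frac{13}4X$ to both sides of Lemma 2 and divide by $17/4$. This gives

$$X\le\Big(\frac{13}{17}+Cw^2\Big)(X+Y)+\frac{C\bar\epsilon}{w^3}.$$

Substitute this and (8) into (11):

$$\partial_uE\le\Big(\frac{3\gamma}{w^2}+C\Big)\Big(E+\frac{4\bar\epsilon w}u\Big)+\frac{C\bar\epsilon}w .$$

The second factor of the product is nonnegative by (8). By (5), $3/w^2\le1/r+C$ and $w$ is comparable to $\sqrt r$. The claim follows. ∎

Integrating (9) along a sweep gives the main theorem.

**Theorem 1.** *For each $u_0>1$ there is a constant $C$ such that the following hold for every undirected graph without isolated agents, all thresholds in $[0,1]$ with $\bar\epsilon>0$, and every sweep of (1) with $u\le u_0$.*

*(a) The strength satisfies $\Sigma\le C\bar\epsilon^{16/51}$.*

*(b) Every equilibrium on the branches with $u\ge1$ satisfies $\Delta(x)\le C\bar\epsilon^{16/51}$.*

*(c) Along any cascade, for all $t$ and all $\tau>0$,*

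$$|\bar x(t+\tau)-\bar x(t)|^2\le C\,\bar d\tau\,\bar\epsilon^{16/51}.$$

*Proof.* Let $U(r)$ be the energy of the current equilibrium at $u=1+r$ plus the energy lost in all earlier cascades. Then $U$ is continuous, $U(0)=0$ and $E\le U$. On each branch $U'=\partial_uE$, because equilibria are critical points of $E$.

Put $r_*=\bar\epsilon^{2/3}$. For $r\le r_*$, the first inequality in (9) gives $U(r)\le3r_*^2$. For $r\ge r_*$ we have $\bar\epsilon/\sqrt r\le r_*$, so the second gives

$$\big(r^{-\gamma}e^{-C_1r}U\big)'\le C_2r_*r^{-\gamma}$$

except at finitely many points. Since $\gamma>1$, integration from $r_*$ yields $U(r)\le Cr_*^{2-\gamma}r^\gamma$. In both ranges,

$$U(r)\le Cr_*^{8/17}=C\bar\epsilon^{16/51}.$$

By the inequality in (2), the total energy lost and the current value of $\frac12Q(m,m)$ are each at most $U+2\bar\epsilon$. Since $1-m_i^2\ge1/C$, the identity in (2) gives (a). The same lower bound gives $\Delta(x)\le CQ(m,m)$, which proves (b). Finally, Cauchy–Schwarz gives

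$$|\bar x(t+\tau)-\bar x(t)|^2\le\frac\tau N\int_t^{t+\tau}\sum_i\dot x_i^2\le\bar d\tau\,\Sigma,$$

which proves (c). ∎

**Remark 1.** Suppose the thresholds are $1/2$ and $1/2\pm\epsilon$, and the biased agents hold a share $\rho$ of the total degree. Then $\bar\epsilon=\rho\epsilon$. A cascade that moves $\bar x$ by a fixed amount in time $O(1/\bar d)$ therefore needs both $\rho$ and $\epsilon$ to be bounded below. In this form, the two requirements found in [3] hold on every undirected network.

**Remark 2.** The theorem also holds for finite steps, whose size need not depend on the network. Start from the equilibrium at $u=1$ and raise $u$ through values $1+r_k\le u_0$ in steps $s_k=r_{k+1}-r_k\le r_*$. Suppose the network converges to a weakly stable equilibrium after each step, and count every such relaxation as a cascade.

By (10) and $dw^2/du\le3$, the function $\partial_uE$ is $C$-Lipschitz in $u$. So (9) gives $U_k\le Cr_*^2$ up to the first $k$ with $r_k\ge r_*$. After that, with $U_k^+=\max(U_k,0)$,

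$$U_{k+1}^+\le(1+\gamma s_k/r_k+Cs_k)\,U_k^++Cr_*s_k .$$

Use $1+\gamma s_k/r_k\le(r_{k+1}/r_k)^\gamma$, divide by $r_{k+1}^\gamma$ and iterate. This gives $U_k\le Cr_*^{2-\gamma}$ again.

## V. An Example

We now show that the exponent $16/51$ cannot be raised above $1/3=17/51$. The network is a chain with a large, weakly biased cluster at each end. Two long arms of neutral clusters amplify the bias and deliver it to a core of two clusters, where the cascade occurs. All constants in this section are absolute.

Let $\theta\in(0.3,1/3)$ and $\nu\in(0,\theta/2]$ be rational constants, to be chosen below. Put $L=\lceil3\epsilon^{-1/3}\rceil+2$. The clusters are $k^+$ and $k^-$ for $0\le k\le L$, and the *core* consists of $0^+$ and $0^-$. Cluster $L^\pm$ has threshold $1/2\mp\epsilon$, and all others have threshold $1/2$. On each side, assign the symmetric weights

$$\omega_{01}=\nu,\quad \omega_{k,k+1}=1\ \ (1\le k<L),\quad \omega_{00}=\frac{\nu(1-\theta)}{2\theta},\quad \omega_{11}=1-\nu,\quad \omega_{LL}=L-1 .$$

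Join the sides by $\omega_{0^+0^-}=\omega_{00}$, and set all other weights to zero. The row sums are $\Omega_0=\nu/\theta$, $\Omega_L=L$, and $\Omega_k=2$ otherwise. Their total $\Omega$ over both sides is at most $6L$.

To obtain a simple graph, choose positive rational population shares $p_k$, equal on the two sides and with total one. Choose $B>0$ so that every $b_{kl}=B\omega_{kl}/p_k$ is an even integer. Then choose $N$ so that the cluster sizes $Np_k$ are integers exceeding every $b_{kl}$. Give each agent of cluster $k$ exactly $b_{kl}$ neighbors in cluster $l$, using connected circulant graphs within clusters that have $b_{kk}>0$ and biregular graphs between clusters.

The resulting graph is connected, with $d_k=B\Omega_k/p_k$, $\bar d=B\Omega$ and $\epsilon/3\le\bar\epsilon\le\epsilon$. It is regular if $p_k=\Omega_k/\Omega$. States that are constant on clusters form an invariant subspace, on which

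$$\dot x_k/d_k=-x_k+u\sum_l\frac{\omega_{kl}}{\Omega_k}\tanh x_l+h_k. \tag{12}$$

The positive Perron eigenvector of the Jacobian of (12) lifts to one of (1). So the two Jacobians have the same leading eigenvalue, and it is simple. It therefore suffices to study (12), which is symmetric under $x_{k^\pm}\mapsto-x_{k^\mp}$.

For equilibria with $x_{k^-}=-x_{k^+}$, the two core terms cancel. The values $m_k=\tanh x_{k^+}$ then solve $m=\tanh(uMm+h)$, where $M$ is nonnegative and irreducible and $0\ne h\ge0$. For $u>0$, monotone iteration from zero gives a positive solution.

This positive solution is unique. Indeed, if two of them had $t=\min_k m_k/m_k'<1$, concavity would give $m\ge\tanh(t(uMm'+h))>tm'$, a contradiction. It is also smooth in $u$, because $(1-m^2)uMm\le(1-m^2)\operatorname{artanh}m<m$ shows that the linearized map has spectral radius below one. We call it the *neutral branch*, since $\bar x=0$ on it.

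**Lemma 3.** *The neutral branch is exponentially stable for $0<u\le8/7$.*

*Proof.* For $u\le1$ the form in (4) is positive definite. For $u>1$, put $\sigma=1-1/u\le1/8$ and $g(t)=u^{-1}\operatorname{artanh}t-t$. The function $g$ is strictly convex on $[0,1)$, and its power series gives

$$g'(t)\ge-\sigma,\qquad \frac{g(t)}t+\sigma\le\frac{g'(t)+\sigma}3,\qquad g'(t)\ge\frac{g(t)}t+\frac{2t^2}{3u}. \tag{13}$$

Define $q_1=\nu(m_1-m_0)$ and $q_k=m_k-m_{k-1}$ for $2\le k\le L$. The equilibrium equations are

$$m_0=\tanh(u\theta m_1),\qquad q_{k+1}-q_k=2g(m_k)\ \ (1\le k<L),\qquad g(m_L)+\frac{q_L}L=\frac{2\epsilon}u. \tag{14}$$

We first show that $q>0$. Since $u\theta<1$, we have $q_1>0$. If $q_{k+1}$ were the first nonpositive entry, then $g(m_k)<0$, so $m_k<w$. By induction, $q_j\le0$ and $m_j<w$ for all $j>k$. This contradicts the last equation in (14).

Next, drop the nonnegative term of the stability form that joins $0^+$ to $0^-$. Up to a positive factor, two copies of the following form remain:

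$$\nu(\zeta_1-\zeta_0)^2+\sum_{k=1}^{L-1}(\zeta_{k+1}-\zeta_k)^2+\sum_{k=0}^L\Omega_kg'(m_k)\zeta_k^2 .$$

For $a=\sigma/\theta\in(0,1/2)$, the form $(\zeta_1-\zeta_0)^2-a\zeta_0^2+2a\zeta_1^2$ is positive definite. Also $2\nu a\le\sigma$. So it suffices to prove that

$$\zeta^TK\zeta=\sum_{k=1}^{L-1}(\zeta_{k+1}-\zeta_k)^2+\sum_{k=1}^L\Omega_kg'(m_k)\zeta_k^2-\sigma\zeta_1^2$$

is positive definite. If $g'(m_1)\ge\sigma/2$, this holds because $g'(m_k)$ strictly increases with $k$.

Assume instead that $g'(m_1)<\sigma/2$. The symmetric matrix $K$ has nonpositive off-diagonal entries, so it is enough to show $Kq>0$. By (13), $g(m_1)\le-\sigma m_1/2$. Using (14) and convexity, we find

$$
\begin{aligned}
(Kq)_1&=-2g(m_1)+(2g'(m_1)-\sigma)q_1\ge(1-3\nu)\sigma m_1>0,\\
(Kq)_k&=2\big[g(m_{k-1})-g(m_k)+g'(m_k)q_k\big]>0\qquad(1<k<L),\\
(Kq)_L&=2g(m_{L-1})+Lg'(m_L)q_L>\big[(L-2)g'(m_L)-2/L\big]q_L .
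\end{aligned}
$$

It remains to bound $g'(m_L)$. Let $g_+=\max(g(m_L),0)$. Convexity gives $g(m_k)\le g_+$, so $q_L\le q_k+2Lg_+$. Averaging over $2\le k\le L$ gives $q_L\le m_L/(L-1)+2Lg_+$. For either sign of $g(m_L)$, the last equation in (14) now yields

$$g(m_L)\ge\frac{2\epsilon}{3u}-\frac{m_L}{L(L-1)} .$$

By (13) and the choice of $L$,

$$g'(m_L)\ge\frac2{3u}\Big(m_L^2+\frac\epsilon{m_L}\Big)-\frac1{L(L-1)}\ge\frac{\epsilon^{2/3}}2-\frac1{L(L-2)}>\frac2{L(L-2)} .$$

Hence $(Kq)_L>0$. ∎

For larger $u$, the arms will stay close to $\pm x_*$, where $x_*=uw=\operatorname{artanh}w$. If they were exactly there, the mean state $\xi$ of the core at equilibrium would be a zero of

$$F_0(\xi,u)=-\xi+\frac{u(1-\theta)}2\big[\tanh(\xi+\theta x_*)+\tanh(\xi-\theta x_*)\big]=\lambda_1\xi+\lambda_3\xi^3+O(\xi^5).$$

Here $\lambda_1=u(1-\theta)\operatorname{sech}^2(\theta x_*)-1$, and $\lambda_3$ has the sign of $3\tanh^2(\theta x_*)-1$.

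**Lemma 4.** *There are a rational $\theta\in(0.3,1/3)$ and a value $u^*\in(2,3)$ such that $\lambda_1<0$ on $[8/7,u^*)$, $\lambda_1(u^*)=0$, $\lambda_1'(u^*)>0$ and $\lambda_3(u^*)>0$.*

*Proof.* Put $\eta=\theta x_*$. Since $u=x_*\coth x_*$, we have $d\eta/du>0$ and

$$1+\lambda_1=\frac{1-\theta}\theta\,\eta\operatorname{sech}^2\eta\,\coth\frac\eta\theta .$$

For $\theta\le1/3$, it follows that

$$\eta\,\partial_\eta\log(1+\lambda_1)\ge1-2\eta\tanh\eta-\frac{6\eta}{\sinh6\eta}.$$

For $0<\eta\le0.6$, the right side is at least $1-2\eta^2-(1+6\eta^2+10.8\eta^4)^{-1}$. This is positive because $4-1.2\eta^2-21.6\eta^4>0$. For $0.6\le\eta\le2/3$, the right side exceeds $1-0.78-0.2>0$.

At $\eta=2/3$ we have $\tanh^2\eta=0.3396\ldots>1/3$ and $\eta\operatorname{sech}^2\eta=0.4402\ldots$. At this point $1+\lambda_1>1.02$ if $\theta=0.3$, and $1+\lambda_1<0.92$ if $\theta=1/3$. Some intermediate $\theta$ therefore has $\lambda_1=0$ at $\eta=2/3$. There $2<x_*<20/9$, so $2<u<3$. All the stated properties hold for this $\theta$, and they persist for nearby rational values. ∎

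**Theorem 2.** *Take $\theta$ from Lemma 4. There are constants $\nu,\epsilon_0,c,C>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$. For any choice of population shares, the neutral branch is exponentially stable up to a value $u^c\in(2,3)$, where it undergoes a subcritical pitchfork bifurcation. There is a sweep that follows this branch and ends with a cascade at $u^c$, with the following properties.*

*(a) Its strength satisfies $\Sigma\ge c\,\epsilon^{1/3}$, and $\Delta\ge c\,\epsilon^{1/3}$ at $u=2$. In particular, this occurs on regular graphs.*

*(b) If the shares place half of the agents in the core, then $\bar x$ rises by at least $c$ during a time $\tau$ with $\bar d\tau\le C\epsilon^{-1/3}$.*

*Proof.* We first control the arms. For $u\in[8/7,3]$ we have $u\operatorname{sech}^2x_*=2x_*/\sinh2x_*<1$. So there are $\kappa<1$ and $\delta_0>0$ such that $u\operatorname{sech}^2x\le\kappa$ whenever $|x-x_*|\le\delta_0$. Put $\delta=4(\nu+\epsilon)/(1-\kappa)$. We fix $\nu$ and $\epsilon_0$ so that $\delta$ is below $\delta_0$ and below finitely many other absolute constants that arise in the proof.

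The deviations $v_k=x_{k^+}-x_*$, for $1\le k\le L$, satisfy

$$\frac{\dot v_k}{d_k}=-v_k+u\sum_{l=1}^L\frac{\omega_{kl}}{\Omega_k}\big(\tanh(x_*+v_l)-w\big)+\frac{u\nu}2(\tanh x_{0^+}-w)\mathbf 1_{k=1}+2\epsilon\,\mathbf 1_{k=L}.$$

On $\|v\|_\infty\le\delta$, the term containing the sum is a $\kappa$-contraction in the maximum norm, and it vanishes at $v=0$ for every $u$. The last two terms have size at most $3(\nu+\epsilon)<(1-\kappa)\delta$. The other arm is symmetric. Hence the set $\mathcal T$ of states with both arms within $\delta$ of $\pm x_*$, and with arbitrary core, is forward invariant.

For each fixed core state, the arms have a unique equilibrium in $\mathcal T$. It lies in the interior and depends analytically on the core state and on $u$. The derivatives of the sum are bounded in the maximum norm independently of $L$, because its coefficients have row sums at most one. Implicit differentiation then shows that the equilibrium value of $v$ and its derivatives up to order three are $O(\delta)$, uniformly in $L$.

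Next write $x_{0^\pm}=\xi\pm y$. In $\mathcal T$, the core equations are

$$
\begin{aligned}
\dot y/d_0&=-y+\theta x_*+O(\delta),\\
\dot\xi/d_0&=-\xi+\frac{u(1-\theta)}2\big[\tanh(\xi+y)+\tanh(\xi-y)\big]+O(\delta).
\end{aligned}\tag{15}
$$

To find equilibria, eliminate the arms and then solve the first equation for $y$ by contraction. The equilibria in $\mathcal T$ correspond exactly to the zeros of an analytic function $F(\xi,u)$. By symmetry $F$ is odd in $\xi$, and $F-F_0=O(\delta)$ in $C^3$. The zero $\xi=0$ gives an equilibrium with $x_{k^+}=-x_{k^-}>0$, so it is the neutral branch.

By Lemma 4, $F_\xi(0,u)$ has its first zero in $[8/7,3]$ at some $u^c=u^*+O(\delta)$, and $F_{\xi u}(0,u^c)>0$. Moreover, $F_{\xi\xi\xi}$ is bounded below by a positive constant on a fixed neighborhood of $(0,u^*)$. So there are $\xi_0,c_0>0$, independent of $\nu$ and $\epsilon$, such that

$$F(\xi,u^c)\ge c_0\xi^3\qquad(0\le\xi\le\xi_0). \tag{16}$$

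The eliminated blocks of the Jacobian are invertible. Thus the Jacobian on the neutral branch is singular exactly when $F_\xi(0,u)=0$. Its eigenvalues are real, so the stability from Lemma 3 persists for all $u<u^c$. At $u^c$ the leading eigenvalue crosses zero transversally. The nonzero roots of $F$ near this point lie on the stable side, with $u^c-u$ of order $\xi^2$. The bifurcation is therefore a subcritical pitchfork [17], and at $u=u^c$ the neutral state is repelling on its one-dimensional center manifold.

Take a trajectory that leaves the neutral state along this manifold. It is bounded and remains in $\mathcal T$. There are finitely many equilibria in $\mathcal T$, because $F(\cdot,u^c)$ is analytic and nonzero for large $|\xi|$. By (2), the trajectory converges to one of lower energy, so it is a cascade. By (16), its limit has $|\xi|>\xi_0$, and by symmetry we may assume $\xi>\xi_0$.

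The first equation in (15) gives $y=\theta x_*+O(\delta)$ at all times. The second then gives $\dot\xi/d_0=F(\xi,u^c)+O(\delta)$. For small $\delta$, it follows from (16) that $\xi$ crosses $[\xi_0/2,\xi_0]$ with speed at least $c_1d_0$, where $c_1=c_0\xi_0^3/16$. The core has $2Np_0$ agents, so

$$\Sigma\ge\frac{2Np_0}{N\bar d}\int\dot\xi^2\,dt\ge c_1\xi_0\,\frac{p_0d_0}{\bar d}=c_1\xi_0\,\frac{\Omega_0}\Omega\ge c\,\epsilon^{1/3}.$$

At $u=2$, the edges between $0^+$ and $0^-$ alone give $\Delta\ge(2\omega_{00}/\Omega)(2y)^2\ge c\,\epsilon^{1/3}$. This proves (a).

For (b), we have $p_0=1/4$, so $d_0=4\bar d\,\Omega_0/\Omega\ge c\,\bar d\,\epsilon^{1/3}$. The crossing takes time at most $\xi_0/(2c_1d_0)$. Each agent in the arms moves by at most $2\delta$, so $\bar x$ rises by at least $\xi_0/4-\delta\ge\xi_0/8$ during the crossing. ∎

**Remark 3.** Theorem 1 fails on directed networks. Take four clusters of equal size and degree. Keep the core's fractions of neighbors as above, and replace each arm by one biased cluster whose agents observe only one another. The outer states solve $x=u\tanh x\pm2\epsilon$, so they equal $\pm x_*+O(\epsilon)$ for $u\in[8/7,3]$. The core is stable for $u\le8/7$, since $u(1-\theta)<1$ there. The argument from (15) onward then gives a strength bounded below independently of $\epsilon$.

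**Remark 4.** Fix $u_0\ge3$, which includes the value used in the simulation of [3]. Let $\Sigma^*(\epsilon)$ be the supremum of the strength over all sweeps on undirected networks with mean disparity at most $\epsilon$. For small $\epsilon$, Theorems 1 and 2 give

$$c\,\epsilon^{17/51}\le\Sigma^*(\epsilon)\le C(u_0)\,\epsilon^{16/51}.$$

We have not determined the exact exponent within this interval.
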